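# On the Scale of the $f$-Domain Discrepancy: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

The $f$-domain discrepancy ($f$-DD) of Wang and Mao maximizes over a scale $t$, which their main algorithms hold fixed. We ask whether the choice of scale affects how fast one can learn, and find a sharp threshold. Consider noiseless classification with VC dimension $d$ and $n$ source labels, and suppose that the KL discrepancy vanishes at the scales $\pm t$. Given enough unlabelled target data, the minimax target error is $\Theta(d/n)$ if $t<\log 2$. If $t\ge\log 2$, it is $\Theta(\frac dn\log\frac{en}d)$, even for improper learners that know the target marginal. For a broad family of $f$-divergences, the critical scale is the one that allows the disagreement metric to be distorted by a factor of two. We determine the rate for any number of unlabelled examples from either domain. The subcritical learner also gives a fast-rate $f$-DD bound with no logarithm in the number of labels.

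## 1 Introduction

Discrepancy-based theory for unsupervised domain adaptation (UDA) compares two domains only through the sets on which hypotheses disagree [2, 3]. Wang and Mao [1] introduce such a measure, $f$-DD, in which the disagreement is multiplied by a scale $t$. Their theory optimizes $t$, while their experiments suggest that $t=1$ is enough. This raises a question: *does it matter, statistically, at which scale two domains are aligned?*

Existing bounds cannot decide this. In the noiseless case, upper bounds for transfer involve $\frac dn\log\frac nd$, and lower bounds involve $d/n$ [4–6]. Without domain shift the logarithm can be removed [7, 8], but in general only by predicting outside the hypothesis class [9]. A hypothesis-specific discrepancy does not directly control such predictors.

We show that both rates occur, and that the scale decides between them. The paper is organized as follows.

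- In Section 3, we show that alignment at scale $t$ bounds the distortion of the disagreement metric by a number $\kappa(t)$. For KL, $\kappa(t)=e^t$.
- In Section 4, we give a proper learner with a logarithm-free rate whenever the distortion is below two (cf. Theorem 4.1). It tolerates label noise and nonzero discrepancy.
- In Section 5, we prove that two is the exact threshold and find the minimax rates on both sides (cf. Theorem 5.1). We also find the minimax rate when the original $f$-DD is small but positive (cf. Theorem 5.2).

All proofs are in the Appendix.

## 2 Preliminaries

**Notations and UDA Setup.** Let $\mathcal H$ be a class of maps from $\mathcal X$ to a finite label set $\mathcal Y$, and let $\ell$ be the zero-one loss. We make the usual measurability assumptions; a countable $\mathcal H$ suffices. The source and target distributions are $\mu$ and $\nu$, with risks $R_\mu$ and $R_\nu$. Let $h^*$ attain $\lambda^*=\min_{h\in\mathcal H}R_\mu(h)+R_\nu(h)$.

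Write $\Delta_P(h,h')=P(h\ne h')$. A sample used as a subscript stands for its empirical distribution. Let $d\ge2$ bound the VC dimension of $\mathcal H^\ell=\{\ell(h,h'):h,h'\in\mathcal H\}$. For binary labels, this VC dimension is within a constant factor of that of $\mathcal H$. Put

$$\Lambda(N)=\frac dN\log\frac{eN}{d}\quad(N\ge d),\qquad \Lambda(N)=1\quad(0\le N\le d).$$

Note that $\Lambda(N)$ is nonincreasing and $N\Lambda(N)$ is nondecreasing.

The learner receives independent samples: $n$ labelled source examples, $m$ unlabelled target examples with empirical distribution $\hat\nu$, and $u$ unlabelled source examples. Standard UDA has $u=0$.

We identify labels with the standard basis of $\mathbb R^{\mathcal Y}$ and set $\|g\|_P^2=\frac12\mathbb E_P|g(X)|_2^2$. Thus $\|h-h'\|_P^2=\Delta_P(h,h')$. For a finitely supported distribution $\pi$ on $\mathcal H$, let $g_\pi=\mathbb E_{h\sim\pi}h$.

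**Background on $f$-DD.** Let $\phi$ be convex and lower semicontinuous on $[0,\infty)$, finite on $(0,\infty)$, and superlinear at infinity. Assume $\phi(1)=\phi'(1)=0$ and $0<\phi''(1)<\infty$. This covers the KL, $\chi^2$ and Jeffreys divergences. For the zero-one loss, [1, Definition 4.1] reads

$$\mathrm D^{h,\mathcal H}_\phi(\nu\|\mu)=\sup_{h'\in\mathcal H,\ s\in\mathbb R}\ s\Delta_\nu(h,h')-I\big(s,\Delta_\mu(h,h')\big),$$

where $\phi^*$ is the convex conjugate of $\phi$ and

$$I(s,p)=\inf_{\alpha\in\mathbb R}\{p\,\phi^*(s+\alpha)+(1-p)\phi^*(\alpha)-\alpha\}.$$

Since $\phi^*(y)\ge y$, we have $I(s,p)\ge sp$. The learner's output $h$ is not known in advance, so we work with $\mathrm D_\phi^{\mathcal H}=\sup_h\mathrm D^{h,\mathcal H}_\phi(\nu\|\mu)$.

## 3 Warm-Up: What a Fixed Scale Certifies

We fix the magnitude of the scale and keep both signs. Remark 5.2 explains why both are needed.

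**Definition 3.1 (Fixed-scale $f$-DD).** For $t>0$, let

$$\mathrm D^{\mathcal H}_{\phi,t}=\sup_{h,h'\in\mathcal H}\ \max_{s=\pm t}\ s\Delta_\nu(h,h')-I\big(s,\Delta_\mu(h,h')\big).$$

This quantity is nonnegative, and $\sup_{t>0}\mathrm D^{\mathcal H}_{\phi,t}=\mathrm D^{\mathcal H}_\phi$.

**Lemma 3.1.** *Let $a=-\phi^*(-t)/t$, $b=\phi^*(t)/t$ and $\kappa(t)=b/a$.*

*(i) We have $0<a<1<b$. The function $\kappa$ is continuous, strictly increasing and unbounded, and $\kappa(t)=1+O(t)$ as $t\to0$.*

*(ii) With $\varepsilon=\mathrm D^{\mathcal H}_{\phi,t}/t$, every pair of hypotheses satisfies*
$$a\Delta_\mu-\varepsilon\le\Delta_\nu\le b\Delta_\mu+\varepsilon.\tag{1}$$

*(iii) Conversely, there is $c_0=c_0(\phi,t)>0$ such that the following holds for all $\delta\in(0,1]$. If every pair satisfies $\Delta_\mu\le c_0\delta$ and $(1+\delta)a\Delta_\mu\le\Delta_\nu\le b\Delta_\mu/(1+\delta)$, then $\mathrm D^{\mathcal H}_{\phi,t}=0$.*

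**Definition 3.2 (Critical scale).** Let $t_\phi$ be the unique solution of $\kappa(t)=2$.

For KL, $\phi^*(s)=e^s-1$, so $\kappa(t)=e^t$ and $t_\phi=\log2$. For $\chi^2$, $\kappa(t)=(4+t)/(4-t)$ when $t\le2$, so $t_\phi=4/3$.

If $\lambda^*=\mathrm D^{\mathcal H}_{\phi,t}=0$, then by (1) source empirical risk minimization has target error $O(b\Lambda(n))$. In this argument the scale affects only a constant. The threshold appears once the lower inequality in (1) is also used.

## 4 A Logarithm-Free Bound via Rounding and Bagging

Our learner alternates between $\mathcal H$ and its convex hull. Projecting a predictor onto $\mathcal H$ can multiply its squared error by four. Randomization reduces this factor to two, and allows an arbitrary penalty to be included.

**Lemma 4.1 (Rounding).** *Let $P$ be finitely supported, let $g:\mathcal X\to\mathbb R^{\mathcal Y}$, and let $F:\mathcal H\to\mathbb R$ take finitely many values. There is a finitely supported $\pi$ on $\mathcal H$ such that, for every $h^\circ\in\mathcal H$,*
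$$\mathbb E_{h\sim\pi}\big[\Delta_P(h,h^\circ)+F(h)\big]\le2\|g-h^\circ\|_P^2+F(h^\circ).$$

Averaging works in the other direction. Hypotheses whose source mistakes rarely overlap are far apart in the source metric. By (1) they are also far apart in the target metric, so averaging reduces their target error. We measure the overlap by

$$J(\pi)=\mathbb E_{X\sim\mu}\big[\pi\{h:h(X)\ne h^*(X)\}^2\big].$$

**Lemma 4.2 (Averaging).** *Suppose that $0<a\le b$ and $a\Delta_\mu-\varepsilon\le\Delta_P\le b\Delta_\mu+\varepsilon$ for all pairs. Then, for every finitely supported $\pi$,*
$$\|g_\pi-h^*\|_P^2\le\Big(1-\frac ab\Big)\mathbb E_{h\sim\pi}\Delta_P(h,h^*)+aJ(\pi)+2\varepsilon.$$

Bagging makes the overlap small. Arrange $2k$ source examples in pairs $(Z_{l,0},Z_{l,1})_{l\le k}$. For $\sigma\in\{0,1\}^k$, let $S_\sigma=(Z_{l,\sigma_l})_{l\le k}$. If a rule $S\mapsto\pi[S]$ maps $k$ examples to a finitely supported distribution on $\mathcal H$, its *bagged output* is $\bar\pi=2^{-k}\sum_\sigma\pi[S_\sigma]$.

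**Lemma 4.3 (Bagging).** *There is an absolute constant $C$ such that every rule satisfies*
$$\mathbb E J(\bar\pi)\le8\,\mathbb E_{S\sim\mu^{\otimes k}}\mathbb E_{h\sim\pi[S]}\Delta_S(h,h^*)+Cd/k.$$

Up to additive terms, rounding and then averaging multiplies the squared error by $2(1-a/b)$. This is a contraction exactly when $b/a<2$.

**Algorithm.** The input includes a margin $\eta\in(0,1]$. If $\eta n<8$ or $m=0$, return any hypothesis. Otherwise proceed as follows.

1. Put $\beta=1-\eta/4$. Let $L$ be the largest integer with $\eta n\beta^{L-1}/8\ge1$, and let $k_j=\lfloor\eta n\beta^{L-j}/8\rfloor$ for $1\le j\le L$.
2. Take disjoint source blocks of sizes $2k_1,\dots,2k_L$, which sum to at most $n$. Choose any $g_0\in\mathcal H$.
3. For $j=1,\dots,L$, let $\pi_j[S]$ be given by Lemma 4.1 with $P=\hat\nu$, $g=g_{j-1}$ and $F=32R_S$. Let $\bar\pi_j$ be its bagged output on block $j$, and set $g_j=g_{\bar\pi_j}$.
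4. Return $\hat h\in\arg\min_{h\in\mathcal H}\|h-g_L\|_{\hat\nu}$.

**Theorem 4.1.** *Suppose that (1) holds for all pairs, with any constants satisfying $0<a\le\min\{1,b\}$ and $2a/b\ge1+\eta$. Then, for an absolute constant $C$,*
$$\mathbb E R_\nu(\hat h)\le C\left[\frac{\lambda^*+\varepsilon}{\eta}+\frac1{\eta^2}\Big(\frac dn+\Lambda(m)\Big)\right].$$

Applying Lemma 3.1 at $t=t_\phi/2$ gives a bound in terms of the original discrepancy.

**Corollary 4.1.** *There is a proper learner such that, for all $\mu$ and $\nu$,*
$$\mathbb E R_\nu(\hat h)\le C_\phi\Big(\lambda^*+\mathrm D^{\mathcal H}_\phi+\frac dn+\Lambda(m)\Big).$$

**Remark 4.1.** If $m\ge n\log(en/d)$, then $\Lambda(m)\le2d/n$ and no logarithm remains. The learner needs to know neither $\lambda^*$ nor the discrepancy.

The fast-rate bounds of [1, Theorem 5.2] and [4] have a different scope. They use localized discrepancies, have coefficient one on the joint error, and evaluate any hypothesis of small source risk. A bound covering every consistent hypothesis cannot in general improve on $\Lambda(n)$, even when $\mu=\nu$ [7]. Corollary 4.1 improves on it by choosing the hypothesis.

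## 5 Sharp Rates and the Critical Scale

All our lower bounds use one family. Let $K=\lfloor d/2\rfloor$ and $\mathcal X=\{x_0\}\cup([K]\times[M])$. For $\theta\in[M]^K$, let $h_\theta$ be the indicator of $\{(i,\theta_i):i\le K\}$. Every disagreement set has at most $2K$ points, so the VC dimension of $\mathcal H^\ell$ is at most $d$.

Let $P_\theta^{w,\gamma}$ put mass $\gamma w$ on each $(i,\theta_i)$, mass $w$ on every other $(i,j)$, and the remaining mass on $x_0$. Labels are given by $h_\theta$. For $0\le\gamma\le\gamma'\le1$, set
$$\mu_\theta=P_\theta^{w,\gamma},\qquad \nu_\theta=P_\theta^{w',\gamma'}.$$
Then $\lambda^*=0$. Each group $i$ on which two hypotheses differ contributes $2w$ or $(1+\gamma)w$ to their source distance. It contributes $2w'$ or $(1+\gamma')w'$, respectively, to their target distance. Hence all pairs satisfy

$$\Delta_\mu\le2Kw,\qquad \frac{w'}w\Delta_\mu\le\Delta_\nu\le\frac{w'}w\cdot\frac{1+\gamma'}{1+\gamma}\Delta_\mu.\tag{2}$$

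At $\gamma=0$ and $\gamma'=1$, the source never shows a positive label and the target marginal does not depend on $\theta$. The distortion is then exactly two.

**Lemma 5.1.** *Suppose that $M\ge16$, $KM\max\{w,w'\}\le1$, and*
$$nw(1+\gamma\log M)+uw(1-\gamma)^2+mw'(1-\gamma')^2\le\tfrac12\log M.$$
*Then every learner, possibly randomized and improper, has $\max_\theta\mathbb ER_{\nu_\theta}(\hat h)\ge K\gamma'w'/4$.*

Define the minimax error

$$\mathfrak M_t(n,m,u)=\sup_{\mathcal H}\ \inf_{\text{learners}}\ \sup_{\mu,\nu:\ \lambda^*=\mathrm D^{\mathcal H}_{\phi,t}=0}\mathbb ER_\nu(\hat h),$$

where $\mathcal H$ ranges over classes with $\mathrm{VC}(\mathcal H^\ell)\le d$. Learners may be randomized and improper.

**Theorem 5.1 (Sharp threshold).** *For all $n\ge d\ge2$ and $m,u\ge0$, with constants depending only on $\phi$ and $t$,*

$$\mathfrak M_t(n,m,u)\asymp\begin{cases}\dfrac dn+\Lambda(n+m+u),&0<t<t_\phi,\\[2mm]\dfrac dn+\Lambda(n+u),&t\ge t_\phi.\end{cases}$$

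*The second lower bound holds even if the learner is given the target marginal.*

*Moreover, let $t<t_\phi$ and $\eta=2/\kappa(t)-1$. If $m\ge n\log(en/d)$ and $n/d$ is large enough in terms of $\phi$ and $t$, then*
$$\frac{c_\phi}{\eta}\cdot\frac dn\le\mathfrak M_t(n,m,0)\le\frac C{\eta^2}\cdot\frac dn.\tag{3}$$

**Remark 5.1 (Unlabelled data).** Below the critical scale, unlabelled examples from the two domains are equally useful, up to constants. At and above it, only unlabelled *source* examples improve the worst-case rate.

The threshold comes from restricting the discrepancy to $\mathcal H$. If $\nu(A)\le b\mu(A)$ held for all events, an optimal improper source learner would achieve $O(bd/n)$ at every scale.

**Remark 5.2 (Negative scales).** The localized $f$-DD of [1, Definition 5.2] keeps only nonnegative scales. It can vanish for every centre and radius, with $\lambda^*=0$, while every learner with $u=0$ has worst-case error $\Omega(\Lambda(n))$ for all $m$ (Appendix B.7). The instances satisfy $R_\nu(h)\le R_\mu(h)$ on $\mathcal H$, so they have transfer exponent one in the sense of [5]. The logarithmic gap in [5] therefore cannot be closed in general by improving the upper bound.

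**Remark 5.3.** The choice $t=1$ is above the critical scale for KL and below it for $\chi^2$. This statement concerns the zero-one loss. The experiments of [1] use an unbounded surrogate, which can absorb the scale.

We now return to the discrepancy that optimizes the scale. Define $\mathfrak M^\rho(n,m)$ as above, with $u=0$ and the constraints $\lambda^*=0$ and $\mathrm D^{\mathcal H}_\phi\le\rho$.

**Theorem 5.2.** *For $n\ge d\ge2$, $m\ge0$ and $0\le\rho\le\Lambda(n)$, with constants depending only on $\phi$,*
$$\mathfrak M^\rho(n,m)\asymp\frac dn+\rho+\sqrt{\rho\,\Lambda(n+m)}.$$

For example, at $\rho=d/n$ the optimal source-only error has order $\frac dn\sqrt{\log(en/d)}$. Unlabelled target data reduce it to $d/n$. Thus the rate $d/n+\rho$ of Corollary 4.1 cannot be achieved from the labelled source sample alone.

## 6 Other Related Works

**Domain Adaptation.** The closest minimax results are those of Hanneke and Kpotufe [5, 6], who describe transfer through exponents and moduli. Their classification rates match up to logarithmic factors, so the transition in Theorem 5.1 lies inside the remaining gap. Localized discrepancies originate in [4]. We know of no earlier sharp threshold, in the scale or in the distortion, for the usefulness of unlabelled target data.

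**Optimal PAC Learning.** The idea of controlling the overlap between error sets is due to Simon [11] and Hanneke [8]. Larsen [12] proves that bagging is optimal, and [13] treats multiclass aggregation. Lemma A.2 adapts the joint-mistake lemma of Aden-Ali et al. [10], including its level-set argument, to rules that need not be consistent.

Bousquet et al. [9] alternate voting and projection under a combinatorial assumption on $\mathcal H$. They also use singleton-type classes to prove logarithmic lower bounds for proper learners. Our family adds a target distribution that makes this obstruction apply to all learners.

That a known source marginal permits logarithm-free proper learning is folklore; see also [14]. Lemma 4.1 is a minimax form of the familiar fact that a posterior sample has twice the squared error of the posterior mean.

## 7 Conclusion and Future Work

The scale in $f$-DD determines whether unlabelled target data can restore the optimal supervised rate, and the transition occurs at distortion two. Two questions remain open. First, (3) leaves the growth of the constant near the threshold between $\eta^{-1}$ and $\eta^{-2}$. Second, our learner solves large finite games and averages over exponentially many subsamples, and we do not know whether an efficient learner attains the same threshold.

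# Appendices

Appendix A collects two facts about VC classes. Appendix B proves the results of the main text in order.

## A Some Technical Lemmas

Let $\mathcal A$ be a class of sets of VC dimension at most $d$. Let $\hat P$ be the empirical distribution of $N\ge1$ independent draws from $P$. All constants in this section are absolute.

**Lemma A.1.** *For $\xi\in(0,1)$, the variable $\zeta=\sup_{A\in\mathcal A}\big(|P(A)-\hat P(A)|-\xi P(A)\big)_+$ satisfies $\mathbb E\zeta\le C\Lambda(N)/\xi$.*

*Proof.* The case $N\le d$ is trivial. Otherwise we use the Vapnik–Chervonenkis relative deviation inequalities [15, Theorem 5.1] together with Sauer's lemma. They state that, with probability at least $1-\delta$, every $A\in\mathcal A$ satisfies
$$P(A)-\hat P(A)\le\sqrt{zP(A)},\qquad \hat P(A)-P(A)\le\sqrt{z\hat P(A)},$$
where $z=\frac4N\big(d\log\frac{2eN}d+\log\frac8\delta\big)$. These imply $|P(A)-\hat P(A)|\le\sqrt{zP(A)}+z\le\xi P(A)+2z/\xi$. Integrating the resulting tail bound proves the claim. ∎

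In particular, when $R_\mu(h^*)=0$, any rule that returns a hypothesis consistent with $N$ source examples has expected source error $O(\Lambda(N))$.

**Lemma A.2.** *Let $A$ be a random member of $\mathcal A$, with arbitrary dependence on the sample. Put $\psi(x)=\Pr(x\in A)$. Then*
$$\int\psi^2\,dP\le8\,\mathbb E\hat P(A)+Cd/N.$$

*Proof.* Fix a deterministic set $B$ with $P(B)>0$, and let $N_B$ count the sample points in $B$. Given $N_B$, these points are independent draws from $P_B=P(\cdot\mid B)$. Call their empirical distribution $\hat P_B$.

On the event $N_B\ge NP(B)/2$,
$$P(A\cap B)-4\hat P(A\cap B)\le P(B)\sup_{A'\in\mathcal A}\big(P_B(A')-2\hat P_B(A')\big)_+.$$
By Lemma A.1 with $\xi=1/2$, the conditional expectation of the right side is $O\big(P(B)\Lambda(NP(B)/2)\big)$. By Chernoff's bound, the complementary event contributes at most $P(B)e^{-NP(B)/8}\le8/N$. Therefore
$$\int_B\psi\,dP=\mathbb EP(A\cap B)\le4\,\mathbb E\hat P(A)+\frac{C_1d}N\Big(1+\log\Big(1+\frac{NP(B)}d\Big)\Big).$$
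This also holds when $P(B)=0$.

For $\tau\in(0,1)$, take $B=\{\psi>\tau\}$ and put $y_\tau=\frac Nd\int_B\psi\,dP$. Then $NP(B)/d\le y_\tau/\tau$. Moreover,
$$\log(1+y_\tau/\tau)\le\log(1+2C_1/\tau)+y_\tau/(2C_1).$$
Substituting and rearranging gives
$$y_\tau\le\frac{8N}d\,\mathbb E\hat P(A)+2C_1\big(1+\log(1+2C_1/\tau)\big).$$
Finally, $\int\psi^2dP=\frac dN\int_0^1y_\tau\,d\tau$, and the logarithm is integrable on $(0,1)$. ∎

## B Omitted Proofs

### B.1 Proof of Lemma 3.1

(i) We have $b=\max_{x\ge0}\{x-\phi(x)/t\}$ and $a=\min_{x\ge0}\{x+\phi(x)/t\}$. The function $\phi$ is positive away from $1$ and is $O((x-1)^2)$ near $1$. Hence $0<a<1<b$, and neither optimizer equals $1$. It follows that $b$ strictly increases to infinity with $t$, while $a$ decreases. Continuity holds because $\phi^*$ is finite and convex.

Convexity and $\phi''(1)>0$ give $\phi(x)\ge c\min\{(x-1)^2,|x-1|\}$ for some $c>0$. Thus $0\le\phi^*(s)-s\le s^2/(4c)$ for $|s|\le c$, and so $\kappa(t)=1+O(t)$.

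(ii) Taking $\alpha=0$ and using $\phi^*(0)=0$ gives $I(s,p)\le p\phi^*(s)$. Apply this at $s=t$ and $s=-t$.

(iii) If $x,y\ge0$ and $px+(1-p)y=1$, the Fenchel–Young inequality gives
$$I(s,p)\ge p\big(sx-\phi(x)\big)-(1-p)\phi(y).\tag{4}$$
For $s=\pm t$, choose $x$ attaining $\phi^*(s)$. Then $y=1+O(p)$. So there are $B,p_0>0$ such that $I(s,p)\ge p\phi^*(s)-Bp^2$ for $p\le p_0$.

With $p=\Delta_\mu$, the hypothesis gives $s\Delta_\nu\le p\phi^*(s)-ta\delta p/2$ for both signs of $s$. Taking $c_0=\min\{p_0,ta/(2B)\}$ yields $s\Delta_\nu\le I(s,p)$. ∎

### B.2 Proof of Lemma 4.1

Consider the zero-sum game in which the minimizer chooses $h$, the maximizer chooses $h^\circ$, and the payoff is
$$\Delta_P(h,h^\circ)+F(h)-F(h^\circ)-2\|g-h^\circ\|_P^2.$$
Identify hypotheses that agree on the support of $P$ and have the same value of $F$. The game is then finite.

Against a mixed strategy $\omega$, let the minimizer also play $\omega$. The $F$ terms cancel, and the expected payoff is
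$$2\,\mathbb E_\omega\|g_\omega-h^\circ\|_P^2-2\,\mathbb E_\omega\|g-h^\circ\|_P^2\le0,$$
because the mean minimizes expected squared distance. By von Neumann's minimax theorem, some $\pi$ has nonpositive expected payoff against every $h^\circ$. ∎

### B.3 Proof of Lemma 4.2

Draw $h,h'$ independently from $\pi$. The bias–variance identity gives
$$\|g_\pi-h^*\|_P^2=\mathbb E\Delta_P(h,h^*)-\tfrac12\mathbb E\Delta_P(h,h').$$
The two hypotheses disagree wherever exactly one of them disagrees with $h^*$. Hence $\frac12\mathbb E\Delta_\mu(h,h')\ge\mathbb E\Delta_\mu(h,h^*)-J(\pi)$. Using the lower comparison and then the upper one,
$$\tfrac12\mathbb E\Delta_P(h,h')\ge a\,\mathbb E\Delta_\mu(h,h^*)-aJ(\pi)-\tfrac\varepsilon2\ge\tfrac ab\,\mathbb E\Delta_P(h,h^*)-aJ(\pi)-\tfrac{3\varepsilon}2.$$
Substituting into the identity completes the proof. ∎

### B.4 Proof of Lemma 4.3

Let $\psi_S(x)=\pi[S]\{h:h(x)\ne h^*(x)\}$. For $S\sim\mu^{\otimes k}$ with inputs $X_1,\dots,X_k$, put $r_l=\mathbb E\psi_S(X_l)$. The expectation on the right side of the lemma equals $\frac1k\sum_lr_l$. For independent uniform $\sigma,\sigma'$,
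$$J(\bar\pi)=\mathbb E_{\sigma,\sigma'}\int\psi_{S_\sigma}\psi_{S_{\sigma'}}\,d\mu.$$

Fix $\sigma,\sigma'$ with $U=\{l:\sigma_l\ne\sigma'_l\}$ nonempty. Condition on the examples that $S_\sigma$ and $S_{\sigma'}$ share. The two samples are then independent and identically distributed. So the conditional expectation of the integral is $\int\psi^2d\mu$, where $\psi$ is the conditional mean of $\psi_{S_\sigma}$.

Apply Lemma A.2 to the inputs of $S_\sigma$ indexed by $U$ and to the random set $\{h\ne h^*\}$, with $h\sim\pi[S_\sigma]$. Removing the conditioning gives
$$\mathbb E\int\psi_{S_\sigma}\psi_{S_{\sigma'}}\,d\mu\le\frac8{|U|}\sum_{l\in U}r_l+\frac{Cd}{|U|}.$$

Now $U$ is a uniform random subset of $[k]$. By symmetry, the first term averages to at most $\frac8k\sum_lr_l$. For the second,
$$\mathbb E\big[|U|^{-1};U\ne\emptyset\big]\le2\,\mathbb E(1+|U|)^{-1}\le4/k.$$
The event $U=\emptyset$ contributes at most $2^{-k}\le1/k$. ∎

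### B.5 Proof of Theorem 4.1

The bound is trivial if $\eta n<8$ or $m=0$, so assume otherwise.

*Passing to the target sample.* Let $\xi=\eta/8$, and let $\zeta$ be the variable of Lemma A.1 for $\nu$ and $\mathcal H^\ell$. Then $\mathbb E\zeta\le C\Lambda(m)/\eta$. Every pair satisfies
$$a'\Delta_\mu-\varepsilon'\le\Delta_{\hat\nu}\le b'\Delta_\mu+\varepsilon',$$
where $a'=(1-\xi)a$, $b'=(1+\xi)b$ and $\varepsilon'=2\varepsilon+\zeta$. Furthermore,
$$\frac{a'}{b'}\ge\frac{1+\eta}2\Big(1-\frac\eta4\Big)\ge\frac12+\frac\eta4.$$
Thus $1-a'/b'\le c_\eta$, where $c_\eta=\frac12-\frac\eta4\in[\frac14,\frac12]$.

*One round.* Put $V_j=\|g_j-h^*\|_{\hat\nu}^2$. Condition on the target sample and the first $j-1$ blocks, so that $\pi_j[\cdot]$ is a fixed rule. For $S\sim\mu^{\otimes k_j}$ and $h\sim\pi_j[S]$, let
$$W=\mathbb E\Delta_{\hat\nu}(h,h^*),\qquad T=\mathbb E\Delta_S(h,h^*).$$
Apply Lemma 4.1 with $h^\circ=h^*$, and use $\Delta_S(h,h^*)\le R_S(h)+R_S(h^*)$. This gives
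$$W+32T\le2V_{j-1}+64R_\mu(h^*).$$
Since $a'\le1$ and $8\le32c_\eta$, Lemmas 4.2 and 4.3 give, conditionally,
$$\begin{aligned}\mathbb EV_j&\le c_\eta W+8T+Cd/k_j+2\varepsilon'\\&\le c_\eta(W+32T)+Cd/k_j+2\varepsilon'\\&\le(1-\eta/2)V_{j-1}+32\lambda^*+Cd/k_j+2\varepsilon'.\end{aligned}$$

*All rounds.* We have $V_0\le1$, $1-\eta/2\le\beta^2$, $\beta^L<8/(\eta n)$ and $k_j\ge\eta n\beta^{L-j}/16$. Hence
$$\sum_{j=1}^L\frac{(1-\eta/2)^{L-j}}{k_j}\le\frac{16}{\eta n}\sum_{i\ge0}\beta^i=\frac{64}{\eta^2n}.$$
Iterating the one-round inequality yields
$$\mathbb EV_L\le\frac8{\eta n}+\frac{64Cd}{\eta^2n}+\frac2\eta\big(32\lambda^*+4\varepsilon+2\,\mathbb E\zeta\big).$$

By the choice of $\hat h$ and the triangle inequality, $\Delta_{\hat\nu}(\hat h,h^*)\le4V_L$. Therefore
$$R_\nu(\hat h)\le R_\nu(h^*)+\Delta_\nu(\hat h,h^*)\le\lambda^*+\frac{4V_L+\zeta}{1-\xi}.$$
Taking expectations completes the proof. ∎

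### B.6 Proof of Lemma 5.1

Draw $\theta$ uniformly. Fix $i$ and condition on the other coordinates. Outside group $i$, the distributions do not depend on $\theta_i$.

The mutual information between $\theta_i$ and one labelled source example is
$$(M-1)w\log\frac M{M-1}+\gamma w\log M\le w(1+\gamma\log M).$$
For an unlabelled source example, the marginal averaged over $\theta_i$ gives each point of the group mass $\bar w\ge w(1-1/M)$. Bounding KL by $\chi^2$, the information is at most
$$\frac{(1-\gamma)^2w^2(1-1/M)}{\bar w}\le(1-\gamma)^2w.$$
Likewise, a target example carries at most $(1-\gamma')^2w'$.

The examples are independent given $\theta$. So their total information about $\theta_i$ is at most the sum of these terms, which is at most $\frac12\log M$. By Fano's inequality and $M\ge16$, every estimator of $\theta_i$ fails with probability at least $1/4$.

A predictor that is correct on the whole group determines $\theta_i$. Any other predictor has target error at least $\gamma'w'$ on that group. Summing over $i$ proves the lemma. ∎

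### B.7 Proof of Theorem 5.1 and Remark 5.2

*Upper bounds.* By (1), $R_\nu(h)\le bR_\mu(h)$ for every $h\in\mathcal H$. Three learners are available.

- A consistent hypothesis has expected target error $O(b\Lambda(n))$.
- Run the algorithm with $\eta=1$, using the unlabelled source sample in place of the target sample. Theorem 4.1 applied to the pair $(\mu,\mu)$ bounds the source error by $O(d/n+\Lambda(u))$. The output lies in $\mathcal H$, so its target error is at most $b$ times its source error.
- If $t<t_\phi$, Theorem 4.1 with $\eta=2/\kappa(t)-1$ gives $O(\eta^{-2}(d/n+\Lambda(m)))$.

Choose the learner with the best applicable bound. The largest of two or three sample sizes is at least a third of their sum, and $\Lambda(N/3)\le3\Lambda(N)$. This proves both upper bounds. The third learner also gives the upper bound in (3).

*The term $d/n$.* Take $\gamma=\gamma'=1$, $M=16$ and $w=w'=1/(16n)$. Then $\mu=\nu$, so all discrepancies vanish, and the marginal does not depend on $\theta$. Lemma 5.1 gives error at least $K/(64n)$, and $K\ge d/3$.

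*Parameters for the logarithmic terms.* For $N\ge C_0d$, put
$$M=\lceil\sqrt{N/d}\,\rceil,\qquad w_N=\frac{\log M}{8N}.$$
Then $Kw_N\asymp\Lambda(N)$. Both $KMw_N$ and $Kw_N\log M$ tend to zero as $N/d\to\infty$. We take $C_0$ large in terms of $\phi$ and $t$. Replacing a sample size by its maximum with $C_0d$ changes $\Lambda$ by at most a constant factor.

Below, $w\le w_N$ and $w'=(1+\delta)aw\le2w$, where $\delta\le1$ is either a positive constant or $1/\log M$. For large $C_0$ we therefore have $M\ge16$, $KM\max\{w,w'\}\le1$ and $2Kw\le c_0\delta$. By (2) and Lemma 3.1(iii), $\mathrm D^{\mathcal H}_{\phi,t}=0$ whenever
$$(1+\delta)^2\,\frac{1+\gamma'}{1+\gamma}\le\kappa(t).\tag{5}$$

*The term $\Lambda(n+m+u)$.* Take $N=\max\{n+m+u,C_0d\}$, $w=w_N$ and $\gamma=0$. Fix $\gamma'=\delta\in(0,1)$ with $(1+\delta)^3\le\kappa(t)$, so that (5) holds. The sum in Lemma 5.1 is at most $2Nw_N=\frac14\log M$. The error is thus at least $K\delta aw_N/4\gtrsim\Lambda(n+m+u)$.

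*A bound that does not depend on $m$.* Let $\eta=(2/\kappa(t)-1)_+<1$ and $N=\max\{n+u,C_0d\}$. Take
$$\delta=\frac1{\log M},\qquad\gamma=\eta+6\delta,\qquad\gamma'=1,\qquad w=\min\Big\{w_N,\frac1{4n\gamma}\Big\}.$$
For large $C_0$ we have $\gamma\le1$. Condition (5) holds because
$$2(1+\delta)^2/\kappa(t)\le(1+\eta)(1+3\delta)\le1+\gamma.$$
The sum in Lemma 5.1 is at most $Nw+n\gamma w\log M\le\frac38\log M$. The target marginal does not depend on $\theta$, so revealing it changes nothing. For an absolute constant $c$, the error is at least
$$\frac{Kaw}4\ge c\,a\min\Big\{\Lambda(N),\frac d{\eta n}\Big\},$$
where the second entry is infinite if $\eta=0$.

If $t\ge t_\phi$, then $\eta=0$ and this is $\Omega(\Lambda(n+u))$. If $t<t_\phi$, $u=0$ and $n/d$ is large, the minimum equals $d/(\eta n)$. Since $a$ is at least its value at $t_\phi$, this proves the lower bound in (3).

*Remark 5.2.* Take $N=\max\{n,C_0d\}$, $\gamma=0$, $\gamma'=1$, $w=w_N$ and $w'=w/2$. By (2), $\Delta_\nu\le\Delta_\mu$ for all pairs. Hence $s\Delta_\nu\le s\Delta_\mu\le I(s,\Delta_\mu)$ for every $s\ge0$, and the localized $f$-DD vanishes. Lemma 5.1 gives error at least $Kw_N/8\gtrsim\Lambda(n)$. ∎

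### B.8 Proof of Theorem 5.2

*Upper bound.* We may assume $n\ge4$. Obtain $\hat h$ from Corollary 4.1 using $\lfloor n/2\rfloor$ source examples. Let $k=\lfloor n/4\rfloor$. For a sample $S$ of size $k$, let $h[S]$ be a hypothesis consistent with $S$ that is nearest to $\hat h$ in $\Delta_{\hat\nu}$. If $m=0$, take any consistent hypothesis. Let $\bar\pi$ be the bagged output of this rule on $2k$ fresh examples, and predict by plurality vote under $\bar\pi$.

We bound $W=\mathbb E\Delta_\nu(h[S],h^*)$ in two ways. First, consistency and (1) at $t=1$ give $W\lesssim\Lambda(n)+\rho$.

Second, suppose $m\ge1$. Since $h^*$ is consistent with $S$, we have $\Delta_{\hat\nu}(h[S],h^*)\le2\Delta_{\hat\nu}(\hat h,h^*)$. With $\zeta$ from Lemma A.1 at $\xi=1/2$, this implies
$$\Delta_\nu(h[S],h^*)\le6\Delta_\nu(\hat h,h^*)+6\zeta.$$
Hence $W\lesssim d/n+\rho+\Lambda(m)$. Together, the two bounds give
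$$W\lesssim W_0:=d/n+\rho+\Lambda(n+m).$$

Wherever the plurality vote errs, the correct label has weight at most $1/2$. Its target error is therefore at most $8\|g_{\bar\pi}-h^*\|_\nu^2$.

The rule is consistent, so Lemma 4.3, applied conditionally on $\hat h$ and the target sample, gives $\mathbb EJ(\bar\pi)\lesssim d/n$. Now apply Lemma 4.2 with $P=\nu$ and the constants of Lemma 3.1. For every $t\in(0,1]$,
$$\mathbb E\|g_{\bar\pi}-h^*\|_\nu^2\lesssim tW_0+d/n+\rho/t.$$
Choose $t=\sqrt{\rho/W_0}$, or let $t\to0$ if $\rho=0$. The error is at most a constant times
$$d/n+\sqrt{\rho W_0}\lesssim d/n+\rho+\sqrt{\rho\Lambda(n+m)}.$$

*Lower bound.* The term $d/n$ was obtained in B.7 with $\mu=\nu$, so assume $\rho>0$. Use the family with $\gamma=0$ and $w'=w\le w_N$, where $C_0$ is large enough that $2Kw\le1/4$.

For distinct hypotheses, (2) shows that $p=\Delta_\mu$ and $q=\Delta_\nu$ satisfy $0<p\le q\le(1+\gamma')p$. Apply (4) with $x=q/p$. Since $\phi(x)\lesssim(x-1)^2$ on $[1/2,2]$, every $s\in\mathbb R$ satisfies
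$$sq-I(s,p)\le p\,\phi\Big(\frac qp\Big)+(1-p)\,\phi\Big(\frac{1-q}{1-p}\Big)\le C_\phi\gamma'^2Kw.$$
The family is thus admissible whenever $C_\phi\gamma'^2Kw\le\rho$. We apply Lemma 5.1 twice. In both cases its sum is at most $Nw_N=\frac18\log M$.

- Take $N=\max\{n,C_0d\}$, $\gamma'=1$ and $w=\min\{w_N,\rho/(C_\phi K)\}$. The error is $\gtrsim\min\{\Lambda(n),\rho\}=\rho$.
- Take $N=\max\{n+m,C_0d\}$, $w=w_N$ and $\gamma'=\min\{1,\sqrt{\rho/(C_\phi Kw)}\}$. The error is $\gtrsim\min\{\Lambda(n+m),\sqrt{\rho\Lambda(n+m)}\}$.

If $\rho\le\Lambda(n+m)$, the second bound gives the square-root term. Otherwise that term is at most $\rho$, and the first bound covers it. ∎
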